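# The Limits of Exact Neuron Pruning beyond Lumping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lumping removes a neuron from a ReLU or LeakyReLU network when its incoming parameters are proportional to those of another neuron. If a layer can receive arbitrary inputs, this is essentially the only exact way to remove a neuron. A hidden layer, however, only receives what the earlier layers produce.

We ask how many non-proportional neurons are needed to replace a hidden neuron exactly. Let $d$ be the input dimension and $m$ the width of the preceding layer. As soon as $m>d$, almost every neuron can be replaced. For $d<m\le(2-\varepsilon)d$, behind generic LeakyReLU layers of width at least $m$ and of any depth, replacing a neuron that changes sign takes $2^{\Omega(d^2/(m-d))}$ neurons, with finitely many exceptions up to scaling. The exponent is optimal up to a constant for $m-d=O(d/\log d)$, and up to a logarithm otherwise. Behind a Gaussian ReLU layer the answer is $2^{\Theta(d)}$. The ratio $m/d=2$ is a sharp threshold: above it, two neurons can suffice.

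## 1 Introduction

Removing whole neurons from a trained network reduces both its memory and its inference cost. A common way to compensate for a removed neuron is to express its output as a linear combination of the surviving outputs and to update their outgoing weights. If the expression holds on every input, no data or retraining is needed.

Ressi, Romanello, Piazza and Rossi [1] obtain such a method from the *lumpability* of Markov chains. It merges neurons whose incoming weights and biases agree up to a positive factor. They remark, without proof, that no weaker relation can be exploited when the set of inputs is rich enough. They also observe that a positive combination of two neurons can be removed if the two always have the same sign.

For a hidden layer, richness cannot be assumed. If an earlier layer is narrower than the preceding one, the reachable values have empty interior, even when all network inputs are allowed. This suggests the following question.

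> *How wide must a hidden layer be before it can contain an exact redundancy that proportionality does not explain?*

We measure this by the *removal number* of a neuron: the least number of neurons, none a multiple of it, that reproduce its output. These neurons may be chosen with full knowledge of the network. The table summarizes the answer for second-hidden-layer neurons that change sign, leaving aside finitely many neurons and their multiples.

| Width $m$ of the first layer | First layer | Removal number |
|---|---|---|
| $m\le d$ | full rank | $\infty$ (known) |
| $m=d+1$ | generic LeakyReLU | $2^{\Theta(d^2)}$ |
| $d<m\le(2-\varepsilon)d$ | generic LeakyReLU | $2^{\Omega(d^2/(m-d))}$, nearly optimal |
| $d<m\le(2-\varepsilon)d$ | Gaussian ReLU | $2^{\Theta(d)}$ |
| $m\ge(2+\varepsilon)d$ | Gaussian, either activation | at most $2$ on an open set |

The LeakyReLU lower bound holds at every depth. Under mild conditions, it implies that a lumped layer has minimum width unless it is exponentially wide.

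Section 2 discusses earlier work and Section 3 fixes the notation. Section 4 proves the lower and upper bounds, Section 5 treats random layers and the threshold, and Section 6 lists what remains open.

## 2 Related Work

Prabhakar [2] reduces networks by bisimulation, and [1] and its journal version [3] add proportionality. Chau, Křetínský and Mohr [4] replace neurons by linear combinations of others, in general approximately. Serra et al. [5] compress networks exactly by finding neurons that never change sign.

The closest results concern identifiability. The redundancies of a single layer on $\mathbb R^d$ are known [6]. Gegenfurtner, Grillo and Montúfar [7] describe them on the nonnegative orthant. They also classify the equivalent generic parameters of networks with two hidden layers when $m\le d$. Grillo and Montúfar [8] show that every ReLU architecture with input and hidden widths at least two has an open set of identifiable parameters. We work in the expanding case $m>d$, with the earlier layers fixed. We assume no genericity of the layer being pruned, and the replacing layer may be exponentially wider.

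Our proofs use *ghosts*, or switching components, from discrete tomography. The product construction of ghosts goes back to Lorentz [9], and their construction by counting in a grid to Alpers and Larman [10]. The classical lower bound of Rényi [11] is linear in the number of directions. For the families of subspaces that arise here, we prove a bound that can be superpolynomial in their number. Its induction generalizes the classical lower bound on the number of threshold functions [12]. The cubical structure of the linear regions around a vertex appears, for ReLU, in Masden [13].

## 3 Preliminaries

### Neural Networks

We consider fully connected networks with activation
$$\sigma(z)=\max(z,\alpha z)=\tfrac{1+\alpha}2\,z+\tfrac{1-\alpha}2\,|z|,\qquad 0\le\alpha<1 .$$
This is ReLU for $\alpha=0$ and LeakyReLU otherwise. We write $x_+=\max(x,0)$. Logarithms are in base $2$.

We wish to prune hidden layer $h+1$. Layers $1,\dots,h$ form the *prefix*, which computes a map $\Phi:\mathbb R^d\to\mathbb R^m$. The *reachable set* is $X=\Phi(\mathbb R^d)$.

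A *neuron* on this prefix is a vector $\theta=(w,b)\in\mathbb R^{m+1}$, identified with the function $\theta(y)=w\cdot y+b$. It is *unstable* if it takes both positive and negative values on $X$, and *stable* otherwise. For $C\subseteq\mathbb R^m$, let $C^\perp$ be the space of neurons that vanish on $C$. Lines in $\mathbb R^{m+1}$ always pass through the origin.

Let $z_u(x)$ be the preactivation of a node $u$ of the prefix. A *pattern* $\tau$ assigns a sign to each such node. It defines an affine network, in which $\sigma$ is replaced at $u$ by multiplication by $1$ if $\tau(u)=+$ and by $\alpha$ if $\tau(u)=-$. Let $z_u^\tau$ and $\Phi^\tau$ be the preactivations and output of this network. The *cell* of $\tau$ is the polyhedron
$$C_\tau=\{x:\tau(u)z^\tau_u(x)\ge0\text{ for all }u\}.$$
By induction on the layers, $x\in C_\tau$ if and only if $\tau(u)z_u(x)\ge0$ for all $u$. In that case $z_u^\tau(x)=z_u(x)$ and $\Phi^\tau(x)=\Phi(x)$.

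### Lumpability

Two neurons are *proportional* if one is a positive multiple of the other, and *parallel* if one is a nonzero multiple of the other. Lumping merges proportional neurons using $\sigma(\lambda z)=\lambda\sigma(z)$ for $\lambda>0$. Negative multiples add only the relation $\sigma(z)-\sigma(-z)=(1+\alpha)z$.

We always lump one layer at a time, updating its outgoing weights before examining the next layer. This matters because the unweighted class sums in [1, Definition 6], read literally, would identify $\sigma(\sigma(x)-1)$ with $\sigma(\sigma(2x)-1)$.

**Definition 1 (Removal Number).** The removal number $\operatorname{rem}(\theta)$ is the least $N$ for which there are neurons $\theta_1,\dots,\theta_N$, none parallel to $\theta$, reals $c_j$ and an affine function $\varphi$ such that
$$\sigma(\theta(y))=\varphi(y)+\sum_{j=1}^Nc_j\,\sigma(\theta_j(y))\qquad\text{for all }y\in X. \tag{1}$$
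It is $\infty$ if there is no such identity.

Stable neurons have removal number $0$. Allowing $\varphi$ strengthens the lower bounds, and the upper bounds in our theorems all have $\varphi=0$.

*Example 1.* Let $\alpha=0$ and $\Phi(x)=(\sigma(x),\sigma(-x))$. At every point of $X$ one of $y_1,y_2$ is zero. Hence every neuron satisfies
$$\sigma(\theta)=\sigma(\theta+y_1)+\sigma(\theta+y_2)-\sigma(\theta+y_1+y_2)\quad\text{on }X .$$
For most $\theta$, lumping merges none of these four neurons.

## 4 Pruning beyond Lumping

### Ghosts

We first translate identity (1) into a statement about finite point sets.

**Definition 2 (Ghost).** Let $\mathcal C$ be a family of subsets of $\mathbb R^m$. A *ghost* for $\mathcal C$ is a nonzero, finitely supported function $\mu:\mathbb R^{m+1}\to\mathbb R$ whose values sum to zero on every coset of $C^\perp$, for every $C\in\mathcal C$. Its *size* is the cardinality of its support.

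In particular, for each $C\in\mathcal C$, each support point has a *twin*: a different support point in the same coset of $C^\perp$. We write $\delta_\kappa$ for the indicator function of a point $\kappa$.

**Lemma 1.** *Suppose that (1) holds and that $\theta$ takes both signs on a convex set $G\subseteq X$. Then the family of convex sets $C$ with $G\subseteq C\subseteq X$ has a ghost of size at most $N+1$ supported in $G^\perp$.*

*Proof.* Put $\theta_0=\theta$ and $c_0=-1$. By (1), $\sum_{j=0}^Nc_j|\theta_j|$ agrees on $X$ with an affine function. Let $J$ be the set of $j$ such that $\theta_j=\lambda_j\theta$ on $G$ for some $\lambda_j\ne0$. Define
$$\mu=\sum_{j\in J}c_j|\lambda_j|\,\delta_{\theta_j/\lambda_j-\theta}.$$
This function is supported in $G^\perp$. Only $\theta_0$ is parallel to $\theta$, so $\mu(0)=-1$.

Fix $C$ and $\kappa\in G^\perp$. The neuron $\eta=\theta+\kappa$ takes both signs on $C$. Its zero set in the affine hull of $C$ is therefore a hyperplane $Z$ that meets the relative interior of $C$. Choose a point of this intersection at which $\theta_j$ vanishes only if it vanishes on all of $Z$.

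Near that point in $C$, each $|\theta_j|$ is affine unless $\theta_j=\lambda\eta$ on $C$ for some $\lambda\neq0$. Since $|\eta|$ is not affine there, the numbers $c_j|\lambda|$ for these indices sum to zero. Restricting to $G$ shows that these indices are exactly the $j\in J$ with $\theta_j/\lambda_j-\theta\in\kappa+C^\perp$, and that $\lambda=\lambda_j$. Thus $\mu$ sums to zero on $\kappa+C^\perp$. ∎

**Lemma 2.** *If a family covering $X$ has a ghost of size $M$, then $\operatorname{rem}(\theta)\le M-1$ for all $\theta$ outside finitely many lines.*

*Proof.* Translate the ghost so that $\mu(0)\ne0$. For $y\in C$, the value $(\theta+\kappa)(y)$ depends only on the coset $\kappa+C^\perp$. Hence $\sum_\kappa\mu(\kappa)\,\sigma(\theta+\kappa)=0$ on $X$. Solve this for $\sigma(\theta)$. For $\kappa\ne0$, the neuron $\theta+\kappa$ is parallel to $\theta$ only if $\theta\in\mathbb R\kappa$. ∎

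Suppose that every point of $X$ is a zero of one of the nonzero neurons $\kappa_1,\dots,\kappa_r$. Then
$$\mu=\sum_{T\subseteq\{1,\dots,r\}}(-1)^{|T|}\,\delta_{\sum_{i\in T}\kappa_i} \tag{2}$$
is a ghost for the sets $X\cap\{\kappa_i=0\}$. Indeed, for the $i$-th set, the terms $T$ and $T\triangle\{i\}$ lie in the same coset and have opposite signs. Also $\mu\neq0$, because a linear functional that is nonzero on every $\kappa_i$ is maximized by a unique $T$.

**Proposition 1.** *If $X$ is convex with nonempty interior, every unstable neuron has infinite removal number. If $X$ has empty interior, every neuron outside finitely many lines has finite removal number.*

*Proof.* For the first claim apply Lemma 1 with $G=C=X$. Since $X^\perp=\{0\}$, no ghost exists. For the second, each convex set $\Phi(C_\tau)$ lies in a hyperplane, so (2) and Lemma 2 apply. ∎

The first case is the known one [6,7], and it covers a full-rank first layer with $m\le d$. The second occurs whenever $m>d$. From now on we write
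$$m=d+t,\qquad t\ge1 .$$

### The Lower Bound

In this subsection $0<\alpha<1$. In the affine network of a pattern $\tau$, let $v_u^\tau\in\mathbb R^m$ be the derivative of the output with respect to the output of node $u$.

**Definition 3 (General Position).** The prefix is in *general position* if the following hold for every pattern $\tau$.

- **(G1)** Any $d$ of the functions $z_u^\tau$ have independent gradients, and no $d+1$ of them have a common zero.
- **(G2)** For every set $J$ of $t$ nodes, the $d$ columns of the Jacobian of $\Phi^\tau$ and the vectors $v_u^\tau$, $u\in J$, form a basis of $\mathbb R^m$.

For $h=1$ the $v_u^\tau$ are unit vectors, so (G2) follows from (G1).

**Lemma 3.** *If layers $1,\dots,h$ all have width at least $m$, then almost every choice of weights and biases is in general position.*

*Proof.* The conditions require finitely many determinants to be nonzero. Each is a polynomial in the parameters, so it suffices to show that none vanishes identically.

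Given $d$ nodes, join the inputs to them by vertex-disjoint paths. This is possible because consecutive layers are fully connected and at most $d$ paths visit each layer. Give the path edges weight $1$ and all other edges weight $0$. The $d$ gradients are then nonzero multiples of distinct unit vectors. For (G2), argue in the same way with $m$ disjoint paths from the inputs and $J$ to layer $h$.

Given $d+1$ nodes, choose one in the latest layer among them. Its bias does not affect the other $d$. In the determinant of the $d+1$ affine functions, the coefficient of this bias is, up to sign, the determinant of the other $d$ gradients. ∎

**Theorem 1.** *Let the prefix be in general position, with $m=d+t$ and $1\le t<d$. Every unstable neuron $\theta$ outside finitely many lines satisfies*
$$\operatorname{rem}(\theta)\ge2^{\,d-t-1}\qquad\text{and}\qquad\operatorname{rem}(\theta)+1\ge2^{(d-2t)_+^2/(4t)} .$$
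*For $h=1$, the excluded lines are those spanned by the coordinate functions $y_1,\dots,y_m$.*

For $t\le(1-\varepsilon)d$ this gives $\operatorname{rem}(\theta)\ge2^{\Omega(d^2/t)}$: use the second bound when $t\le d/4$ and the first otherwise.

The exceptions are necessary. For $h=1$, the preactivation $z_u$ is a linear combination of $y_u$ and $\sigma(y_u)$, and it is an affine function of any $d$ other preactivations. So $\operatorname{rem}(y_u)\le d$.

The proof takes place around a vertex of a cell. If $x\in C_\tau$, then $x\in C_{\tau'}$ exactly when $\tau'$ differs from $\tau$ only at nodes with $z_u(x)=0$. Two cells therefore meet in a common face. By (G1), every nonempty cell is a simple $d$-dimensional polyhedron with a vertex.

At a vertex $p$, the set $I(p)=\{u:z_u(p)=0\}$ has exactly $d$ elements. The point $p$ is a vertex of $2^d$ cells, one for each choice of signs on $I(p)$. For $u\in I(p)$ and a sign $s$, those with sign $s$ at $u$ share an edge leaving $p$, along which the other nodes of $I(p)$ stay zero. Let $g_u^s(\theta)$ be the slope of $\theta\circ\Phi$ along this edge. It is a linear functional of $\theta$. For a cell $C_\tau$ at $p$,
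$$\theta\in\Phi(C_\tau)^\perp\iff\theta(\Phi(p))=0\ \text{ and }\ g_u^{\tau(u)}(\theta)=0\text{ for all }u\in I(p). \tag{3}$$

The next two lemmas assume the hypotheses of Theorem 1.

**Lemma 4.** *If $\theta\neq0$, then $\theta\circ\Phi$ vanishes identically on at most $2^{t-1}$ of the cells at a vertex.*

*Proof.* By (3), the sign vectors of these cells form a subcube of $\{\pm\}^{I(p)}$, possibly empty. Suppose it has a set $J$ of $t$ free coordinates. Let $\tau$ belong to it, and let $\tau^u$ be $\tau$ with the sign at $u\in J$ reversed. Then $\theta\circ\Phi^\tau$ and $\theta\circ\Phi^{\tau^u}$ vanish identically. Moreover
$$\Phi^{\tau^u}-\Phi^\tau=\pm(1-\alpha)\,z_u^\tau\,v_u^\tau ,$$
and $z_u^\tau$ is not the zero function. Writing $\theta=(w,b)$, we find that $w$ is orthogonal to the basis in (G2). Hence $w=0$, and then $b=0$. ∎

**Lemma 5.** *For every unstable $\theta$ outside finitely many lines, $f=\theta\circ\Phi$ takes both signs on a two-dimensional face of a cell. For $h=1$ the excluded lines are the $\mathbb Ry_u$.*

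*Proof.* For a vertex $p$ and $u\in I(p)$, let $E_{p,u}$ be the space of neurons with $\theta(\Phi(p))=0$ and $g^\pm_{u'}(\theta)=0$ for all $u'\in I(p)\setminus\{u\}$. Its dimension is at most one. Otherwise it would contain a nonzero neuron with $g_u^+=0$, which would vanish on $2^{d-1}>2^{t-1}$ cells at $p$. For $h=1$ it contains $y_u$. We exclude all the spaces $E_{p,u}$.

Suppose that $f$ takes both signs on no cell. We claim that it does not take both signs arbitrarily near a vertex $p$. If it did, then $f(p)=0$ and two slopes at $p$ would have opposite signs. Edges belonging to different nodes lie in a common cell, so their slopes cannot have opposite signs. The two slopes would thus be $g_u^+(\theta)$ and $g_u^-(\theta)$ for one $u$, and all other slopes would vanish. This means $\theta\in E_{p,u}$, which proves the claim.

Hence $f$ has the same sign on all the cells at $p$ on which it is not identically zero. Such cells exist by Lemma 4, and we call their sign the sign of $p$. The ends of a bounded edge share $2^{d-1}>2^{t-1}$ cells, so they have the same sign.

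The graph of vertices and bounded edges is connected. Indeed, the graph of each cell is connected, intersecting cells share a vertex, and the finitely many closed cells cover $\mathbb R^d$. Thus all vertices have the same sign and $\theta$ is stable, a contradiction.

So $f$ takes both signs on some cell $C$. Let $x$ be a vertex of the polyhedron $C\cap\{f=0\}$. There are two possibilities.

- The point $x$ is interior to an edge of $C$ on which $f$ changes sign. Any two-dimensional face containing this edge will do.
- The point $x$ is a vertex of $C$. Since $C$ lies in the cone generated by its edges at $x$, the function $f$ increases along one edge and decreases along another. These edges span a face because $C$ is simple. ∎

The remaining ingredient is a lower bound on the size of a set in which every point has many twins.

**Lemma 6.** *Let $g_i^\pm$, $1\le i\le n$, be linear functionals on a finite-dimensional real space $V$. For $s\in\{\pm\}^n$ put $K_s=\bigcap_i\ker g_i^{s_i}$. Suppose that each nonzero vector lies in $K_s$ for at most $2^{t-1}$ values of $s$. Let $P\subset V$ be a finite nonempty set such that, for every $\kappa\in P$ and every $s$, the coset $\kappa+K_s$ contains another point of $P$. Then*
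$$|P|-1\ge2^{\,n-t+1}\qquad\text{and}\qquad\log|P|\ge\frac{(n-2t+2)_+^2}{4t}.$$

*Proof.* A fixed point of $P$ needs a twin for each of the $2^n$ sign vectors. Each other point serves at most $2^{t-1}$ of them. This proves the first bound.

We prove the second by induction on $n$. Put $x=n-2t+2$. We may assume $x>0$, which implies $n\ge t$. Partition $P$ into *slices* according to the values of $g_1^+,\dots,g_t^+$, and let $V'$ be the common kernel of these functionals.

*Each slice is large.* For $s$ beginning with $t$ plus signs, twins lie in the same slice. A translate of each slice therefore satisfies the hypotheses in $V'$, with the last $n-t$ pairs of functionals. By induction it has at least $2^{(x-t)_+^2/(4t)}$ points.

*There are many slices.* Choose a linear functional $\psi$ that is injective on $P$. Let $Q$ consist of the maximizer of $\psi$ in each slice.

Fix $s$ beginning with $t$ minus signs. A vector of $K_s\cap V'$ lies in $K_{s'}$ for all $2^t$ vectors $s'$ that agree with $s$ after position $t$. Hence $K_s\cap V'=\{0\}$, and the restrictions of $g_1^+,\dots,g_t^+$ span the dual of $K_s$. We can therefore choose
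$$\psi_s=\psi+\sum_{i\le t}\lambda_ig_i^+$$
so that it vanishes on $K_s$.

Let $\kappa$ maximize $\psi_s$ on $P$, and let $\kappa'$ be a twin in $\kappa+K_s$. Then $\kappa'$ also maximizes $\psi_s$. Since $\psi_s-\psi$ is constant on each slice, both points belong to $Q$.

Thus each of these $2^{n-t}$ sign vectors is served by a pair of points of $Q$. It follows that $\binom{|Q|}2\,2^{t-1}\ge2^{n-t}$, so $|Q|\ge2^{x/2}$. Combining the two estimates,
$$\log|P|\ge\frac x2+\frac{(x-t)_+^2}{4t}\ge\frac{x^2}{4t}.\qquad∎$$

*Proof of Theorem 1.* Assume (1). Let $F$ be the face given by Lemma 5, let $p$ be a vertex of $F$, and put $G=\Phi(F)$. The two edges of $F$ at $p$ fix the signs of two nodes of $I(p)$. Each choice $s$ of signs on the other $n=d-2$ nodes gives a cell $C_s\supseteq F$.

On $V=G^\perp$ consider the functionals $g_u^\pm$ of these $n$ nodes. By (3), $K_s=\Phi(C_s)^\perp$. By Lemma 4, a nonzero vector lies in at most $2^{t-1}$ of the $K_s$. The sets $G\subseteq\Phi(C_s)$ are convex, so Lemma 1 gives a ghost in $V$ of size at most $N+1$. Apply Lemma 6 to its support. ∎

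Large removal numbers make lumping optimal, even if the layer may be retrained.

**Corollary 1.** *Suppose that, after lumping, layer $h+1$ has $n$ pairwise non-parallel neurons, each with a nonzero outgoing weight and removal number at least $2n$. Consider any layer of at most $n$ neurons on the same prefix that, with some outgoing weights and biases, produces the same preactivations in layer $h+2$ on all inputs. Then it has exactly $n$ neurons, one parallel to each original neuron.*

*Proof.* Suppose that an original neuron $\theta$ is parallel to no new neuron. Equate the two expressions for a preactivation in which $\sigma(\theta)$ has nonzero weight, and solve for $\sigma(\theta)$. This gives $\operatorname{rem}(\theta)\le2n-1$. ∎

*Example 2.* Let $d=100$. Behind any number of generic LeakyReLU layers of width $120$, every unstable, non-excluded neuron has removal number at least $2^{79}$. With width $101$ the bound is $2^{2401}-1$. In both cases the removal number is finite for almost every neuron.

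### Upper Bounds

One layer already shows that Theorem 1 is nearly optimal. Part (d) below concerns quantized networks, which [1] proposes for further study.

**Theorem 2.** *Let $h=1$ and $m=d+t>d$. The following bounds hold for all $\theta$ outside finitely many lines.*

- *(a) If $\alpha=0$, then $\operatorname{rem}(\theta)<2^{d+2}$.*
- *(b) If $\alpha>0$, then $\operatorname{rem}(\theta)<2^{(d+2)^2}$.*
- *(c) For fixed rational $\alpha>0$ and all $d,t$, there is a first layer in general position for which $\operatorname{rem}(\theta)\le2^{O(m^2/t+m\log m)}$.*
- *(d) For fixed rational $\alpha>0$, if the first-layer weights and biases are integers of absolute value at most $H$, then $\operatorname{rem}(\theta)\le2^{O(m^2\log(mH)/t)}$.*

*Proof.* By Lemma 2 it suffices to construct ghosts. The first $d+1$ preactivations satisfy a relation $c_0+\sum_{i=1}^{d+1}c_iz_i=0$ with $(c_1,\dots,c_{d+1})\ne0$. Put $\kappa_0=c_0+\sum_ic_iy_i$.

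(a) At each input, either one of $y_1,\dots,y_{d+1}$ vanishes, or $y_i=z_i$ for all of them and $\kappa_0$ vanishes. Apply (2) to these $d+2$ neurons.

(b) Put $\kappa_i=(\alpha^{-1}-1)c_iy_i$. If $S$ is the set of $i\le d+1$ with $z_i(x)<0$, then the nonzero neuron $\kappa_0+\sum_{i\in S}\kappa_i$ vanishes at $\Phi(x)$. Apply (2) to these $2^{d+1}$ neurons. Every support point is an integer combination of $\kappa_0,\dots,\kappa_{d+1}$ with coefficients between $0$ and $2^{d+1}$. There are at most $2^{(d+2)^2}$ such points.

For (c) and (d), let $q$ be the denominator of $\alpha$. We seek a ghost for the sets $\Phi(C_\tau)$ supported in $B=\{0,\dots,L-1\}^{m+1}$. There are $L^{m+1}$ unknowns. For each of the at most $2^m$ cells, there is one homogeneous equation per coset of $\Phi(C_\tau)^\perp$ that meets $B$. It suffices to have fewer equations than unknowns.

(c) Choose a prime $p$ with $m<p\le2m$. Let $c_{ij}=j^{\,i}\bmod p$ for $0\le i<t$ and $0\le j\le m$, with $0^0=1$. Every $t\times t$ minor of this integer matrix is nonzero, being a Vandermonde determinant modulo $p$. Let $x\mapsto z(x)$ be an affine parametrization of the $d$-dimensional solution set of
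$$c_{i0}+\sum_{j=1}^mc_{ij}z_j=0\qquad(0\le i<t).$$
Any $d$ of the $z_j$ can be prescribed freely. If $d+1$ of them vanished together, column $0$ would be a combination of $t-1$ other columns. So this layer is in general position.

On a cell, each $z_j$ equals $y_j$ or $y_j/\alpha$. Multiplying the $t$ relations by $\alpha q$ gives $t$ independent integer vectors in $\Phi(C_\tau)^\perp$, with entries at most $2mq$. Put $R=\lceil6^{(m+1)/t}\rceil$ and $L=2mqtR$.

Add to a point of $B$ the combinations of these vectors with coefficients in $\{0,\dots,R-1\}$. This shows that each coset meeting $B$ has at least $R^t$ points in $\{-L,\dots,2L-1\}^{m+1}$. The number of equations is therefore at most
$$2^m(3L)^{m+1}/R^t<L^{m+1}.$$
The resulting ghost has size at most $L^{m+1}=2^{O(m^2/t+m\log m)}$.

(d) The coset of $\kappa\in B$ is determined by the affine function $q\,\kappa\circ\Phi^\tau$. Its $d+1$ coefficients are integers of absolute value at most $(m+1)qHL$. There are thus at most $2^m(3(m+1)qHL)^{d+1}$ equations. Take the least $L$ with $L^t>2^m(3(m+1)qH)^{d+1}$. Then $L^{m+1}=2^{O(m^2\log(mH)/t)}$. ∎

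By (b), the exponent $d^2$ is of the right order for every LeakyReLU layer in general position when $t$ is bounded. By (c), the exponent $d^2/t$ of Theorem 1 cannot be improved for $t=O(d/\log d)$. By (d), for $t\le(1-\varepsilon)d$ it is correct up to a factor $\log d$ for every layer in general position with polynomially bounded integer parameters.

## 5 Random Layers

We now obtain a lower bound for ReLU and show that the restriction $m<2d$ is necessary. We use Wendel's theorem [14]: $N$ independent standard Gaussian vectors in $\mathbb R^D$ lie in a common half-space bounded by a hyperplane through the origin with probability
$$\Pr[\operatorname{Bin}(N-1,\tfrac12)\le D-1].$$
The probability is the same for open and closed half-spaces. Donoho and Tanner [15] make a similar use of it for faces of orthants.

**Theorem 3.** *Let $h=1$, with independent standard Gaussian weights and biases, and fix $0<\varepsilon<1$. Each of the following holds with probability $1-e^{-\Omega(d)}$.*

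- *(a) If $\alpha=0$ and $d<m\le(2-\varepsilon)d$, then every unstable neuron has $\operatorname{rem}(\theta)\ge2^{\Omega(d)}$.*
- *(b) If $0\le\alpha<1$ and $m\ge(2+\varepsilon)d$, then there is a nonempty open set of unstable neurons with $\operatorname{rem}(\theta)\le2$.*

*For $\alpha>0$, the conclusion of (b) holds with probability at least $1/2$ whenever $m\ge2d\ge4$.*

*Proof.* Write $z_i(x)=a_i\cdot x+b_i$.

(a) Let $r=\lfloor\gamma d\rfloor$, where $0<\gamma\le\varepsilon/2$, and fix a set $S$ of $r$ indices. Project the $a_i$ with $i\notin S$ onto the orthogonal complement of the $a_i$ with $i\in S$. By Wendel's theorem and Hoeffding's inequality, the projections fail to lie in an open half-space with probability
$$\Pr[\operatorname{Bin}(m-r-1,\tfrac12)\ge d-r]\le e^{-\varepsilon^2d/16}.$$
There are at most $\binom{2d}r$ sets $S$. If $\gamma$ is small enough in terms of $\varepsilon$, then with probability $1-e^{-\Omega(d)}$ none fails.

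For every $S$ there is then a direction along which the $z_i$ with $i\in S$ are constant and all the others strictly decrease. The values $z_i$, $i\in S$, can be prescribed freely. Hence $X$ contains the whole face $\mathbb R_{\ge0}^S$ of the nonnegative orthant.

An unstable neuron $\theta=(w,b)$ has a positive and a negative entry. So it takes both signs on a face $G=\mathbb R_{\ge0}^{S_0}$ with $|S_0|=2$. Assume (1), and apply Lemma 1 to the faces $\mathbb R^S_{\ge0}$ with $S\supseteq S_0$. We obtain a nonempty set $P\subset G^\perp\cong\mathbb R^{m-2}$ of at most $N+1$ points. Each point has a twin that agrees with it on any prescribed set of at most $j=r-2$ coordinates.

Such a set has at least $2^{j+1}$ points, by the induction used for null designs [16]. For $j=0$ this is immediate. For $j>0$, some coordinate takes two values on $P$, and each of the two corresponding slices has the property for $j-1$. Thus $N+1\ge2^{r-1}$.

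(b) By Wendel's theorem and a union bound, with probability $1-e^{-\Omega(d)}$ the $a_i$ lie in no closed half-space, even after any one of them is deleted. In particular, $\sum_i\omega_ia_i=0$ for some $\omega_i>0$. Also, for each $x\ne0$, at least two of the numbers $a_i\cdot x$ are positive.

On the half-space $x_0\ge0$ of $\mathbb R^{d+1}$ define
$$\Psi(x,x_0)=\big((\sigma(a_i\cdot x+b_ix_0))_{i\le m},\,x_0\big).$$
We regard neurons as linear functionals on $\mathbb R^{m+1}$, so that $\theta(\Psi(x,1))=\theta(\Phi(x))$. The $m$ hyperplanes $a_i\cdot x+b_ix_0=0$ divide the half-space into pointed cones, on each of which $\Psi$ is linear. Choose one generator $\rho$ for each extreme ray of these cones. Call it *horizontal* if $x_0=0$. Almost surely, each horizontal generator lies on exactly $d-1$ of the hyperplanes.

On horizontal generators,
$$\sum_i\omega_i\sigma(a_i\cdot x)=\tfrac{1-\alpha}2\sum_i\omega_i|a_i\cdot x|>0 .$$
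Adding a large multiple of $x_0$ gives a functional that is positive on every $\Psi(\rho)$. Rescale the generators so that it equals $1$ on all of them. The polytope spanned by the $\Psi(\rho)$ has a nonempty face in $\{x_0=0\}$. It therefore has a vertex $\Psi(\rho_0)$ with $\rho_0$ horizontal.

Almost surely, no other generator $\rho$ has the same image. For $\alpha>0$ this holds because $\Psi$ is injective. For $\alpha=0$, such a $\rho$ would be horizontal, and the common image would have two positive coordinates $i,j$. Then $\rho$ and $\rho_0$, viewed in $\mathbb R^d$, would be linearly independent and satisfy
$$(a_i\cdot\rho)(a_j\cdot\rho_0)=(a_j\cdot\rho)(a_i\cdot\rho_0).$$
The lines through $\rho$ and $\rho_0$ are determined by rows other than $a_i,a_j$. So each of these finitely many coincidences has probability zero.

Consequently, there is a nonempty open set of neurons $\theta$ that are negative at $\Psi(\rho_0)$ and positive at every other $\Psi(\rho)$. They are unstable, by continuity and homogeneity.

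On the cones containing $\rho_0$, only $d-1$ first-layer nodes change sign. The images of these cones therefore lie in the sum of $d-1$ coordinate axes and the image of one linear map on $\mathbb R^{d+1}$. This sum has dimension at most $2d<m+1$, so some neuron $\kappa\ne0$ vanishes on it. Scale $\kappa$ so that $\theta\pm\kappa$ are still positive at $\Psi(\rho)$ for all $\rho\ne\rho_0$.

The neurons $\theta$ and $\theta\pm\kappa$ agree on the images of the cones containing $\rho_0$. On the images of the other cones, all three are nonnegative. Hence
$$\sigma(\theta)=\tfrac12\sigma(\theta+\kappa)+\tfrac12\sigma(\theta-\kappa)\qquad\text{on }X. \tag{4}$$
Neither $\theta+\kappa$ nor $\theta-\kappa$ is parallel to $\theta$, since each differs from $\theta$ but has the same nonzero value at $\Psi(\rho_0)$.

For $\alpha>0$ we used only $m\ge2d$ and that the $a_i$ lie in no closed half-space. By Wendel's theorem this has probability at least $1/2$. ∎

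Identity (4) is an instance of the same-sign rule of [1]. The threshold comes from a dimension count: the cells around one edge have images spanning at most $2d$ of the $m+1$ available dimensions. For $m\ge2d$, a neuron that changes sign only in those cells can be perturbed without moving its zero set.

## 6 Conclusion

After any expansion in width, exact redundancies other than proportionality become possible. For the prefixes studied here, with expansion ratio bounded below two, removing an unstable, non-exceptional neuron in this way takes exponentially many neurons. Lumping is then optimal in the sense of Corollary 1. Above ratio two, the same-sign rule can already act on three neurons.

These results concern exact equality on all inputs, with the earlier layers fixed. Three questions remain open: whether the logarithmic factor in Theorem 2 is needed, whether the ReLU lower bound extends to deep prefixes, and how large the removal number of a typical neuron is when $m>2d$.
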